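# Tight Grid Bounds for One-Dimensional Euclidean Preference Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large an integer grid must be in order to represent all one-dimensional Euclidean profiles of strict preferences with $n$ voters and $m$ alternatives. Our worst-case bounds are as follows.

- For two voters, the required width on the line is $m^2+O(m)$. The two-voter algorithm of Chen and Grottke can need width $3^{m/2}$.
- For every fixed number $n\ge2$ of voters, the required width on the line is $\Theta(m^n)$.
- If the same profiles may be placed in $\mathbb Z^d$, for any fixed $d$, then $\Theta(k\log(2m/k))$ bits per coordinate are necessary and sufficient, where $k=\min\{n,m\}$.

Thus quadratic grids suffice for two voters but not for three, and a fixed number of additional dimensions saves at most a constant factor in the number of bits.

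**JEL classification** D71, D72

## 1 Introduction

A preference profile is one-dimensional Euclidean if its voters and alternatives can be placed on a line so that every voter ranks the alternatives by distance. Such profiles can be recognized by linear programming [6], but not by finitely many forbidden subprofiles [3]. Chen and Grottke [2] gave an algorithm that embeds every single-peaked profile with two voters. For three voters, even a single-peaked and single-crossing profile may have no embedding [3].

The algorithm of Chen and Grottke starts with integers and then repeatedly subdivides gaps. Their example with eight alternatives already produces the coordinate $-115/12$, and in general the gaps become exponentially small (Example 1). The size of the gaps matters whenever positions are recorded on a finite scale or computed with a numerical tolerance. This suggests three questions. How far can the two-voter embedding be compressed? How does the answer change with more voters, when an embedding exists? Can additional dimensions replace precision?

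Peters [10, Section 5] observed that polynomially many bits suffice on the line, and proved that some $d$-dimensional Euclidean profiles need exponentially many bits when $d\ge2$. The closest quantitative result we know is due to Cabello et al. [1, Lemma 1]. They show that preserving the signs of all sums $a+b+c$, taken over three sets of $N$ numbers, requires $\Theta(N)$ bits per number in the worst case. Their use of Cramer's rule gives width $2^{O(n+m)}$ in our setting. Small integer representations have also been studied for semiorders and unit interval graphs [4, 11, 13], which resemble our two-voter case. We know of no earlier bound for profiles that isolates the effect of the number of voters.

We answer all three questions. For two voters, the worst-case width lies between $(m-4)^2$ and $(m+4)^2$ when $m\ge4$ (Theorem 1). For $n\ge2$ voters, it lies between $(2\lfloor m/(2n)\rfloor)^n$ and $9n(1+2m/n)^n$ (Theorem 2). For instance, ten voters and one hundred alternatives can force width $10^{10}$. Finally, the worst-case number of bits has the same order of magnitude in every fixed dimension, for all $n,m\ge2$ (Theorem 3). All lower bounds come from explicit constructions.

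**Paper outline.** Section 2 fixes the notation. Section 3 treats two voters and ends with an example on the algorithm of Chen and Grottke. Section 4 treats any number of voters on the line, and Section 5 treats higher dimensions. Section 6 lists open questions.

## 2 Definitions and notations

A *profile* consists of a finite set of alternatives, a finite set of voters, and a strict linear order $\succ_v$ of the alternatives for each voter $v$. Logarithms are to base two.

### 2.1 Euclidean representations

**Definition 1 (representation).** A *$d$-dimensional representation* of a profile is a map $E$ from its voters and alternatives to $\mathbb R^d$ such that
$$a\succ_v b\quad\Longrightarrow\quad \|E(v)-E(a)\|<\|E(v)-E(b)\|$$
in the Euclidean norm. The profile is *one-dimensional Euclidean* if it has a representation with $d=1$.

On the line, we identify voters and alternatives with their positions. The following facts are immediate.

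**Observation 1.** Every representation on the line has these properties.

1. For alternatives $a<b$, voter $v$ prefers $a$ if $a+b>2v$ and prefers $b$ if $a+b<2v$. Equality does not occur.
2. If $u<v$ are voters with $a\succ_u b$ and $b\succ_v a$, then $a<b$ and $2u<a+b<2v$.
3. In any set of alternatives, a voter's least preferred member is the leftmost or the rightmost one.

We often define a profile by placing points on the line. Any ties are then broken by moving the voters so slightly that all strict comparisons survive.

A profile is *single-peaked* if its alternatives can be ordered along an axis so that every initial segment of every preference order is an interval of the axis. A profile with two voters is single-peaked if and only if it is one-dimensional Euclidean [2, Theorem 2].

### 2.2 Grid width

**Definition 2 (width).** The *width* of a representation with integer coordinates is the least $N$ such that its image lies in a translate of $\{0,\dots,N\}^d$. Let $G_d(n,m)$ be the least $N$ such that every one-dimensional Euclidean profile with at most $n$ voters and at most $m$ alternatives has a $d$-dimensional integer representation of width at most $N$. We write $G=G_1$.

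Clearly $G_d\le G$. Width also measures the robustness of real representations. Suppose a representation lies in an interval of length $W$, and each voter's distances to distinct alternatives differ by at least $1$. Multiplying by $3$ and rounding gives an integer representation of width at most $3W+1$. Hence our lower bounds on the line do not depend on integrality, up to a constant factor.

## 3 Two voters need a grid of quadratic width

Our first result determines the optimal grid for two voters, including the leading constant.

**Theorem 1.** *For every $m\ge4$,*
$$(m-4)^2\le G(2,m)\le(m+4)^2 .$$

By [2, Theorem 2], the upper bound applies to all single-peaked profiles with two voters. If the two orders coincide, width $m-1$ suffices. We therefore assume that they differ, and we consider representations with $v_1<v_2$.

### 3.1 Zigzags and some technical results

We say that $a$ *dominates* $b$ if both voters prefer $a$ to $b$. Two alternatives on which the voters disagree are *rivals*.

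If $a$ dominates $b$, then Observation 1 gives $b<v_1$ when $b<a$, and $b>v_2$ when $b>a$. So every dominated alternative lies outside $[v_1,v_2]$ and has a *side*, left or right.

**Lemma 1.** *If every alternative has a rival, then all representations with $v_1<v_2$ order the alternatives in the same way.*

*Proof.* Observation 1(2) fixes the order of two rivals. If $a$ dominates $b$, their order is fixed by the side of $b$. Let $c$ be a rival of $b$. If $v_1$ prefers $b$ to $c$, then $b<c$ and $b+c<2v_2$, so $b$ is on the left. Otherwise, by symmetry, $b$ is on the right. ∎

**Definition 3 (zigzag).** A *zigzag* is a sequence of dominated alternatives on alternating sides, each of which dominates the next. It is a *left zigzag* if it starts on the left.

**Lemma 2.** *Every one-dimensional Euclidean profile with two voters and $m$ alternatives has a representation in which every zigzag has at most $m/2+1$ members.*

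*Proof.* Place the voters at $\pm h$. Let $z$ be a dominated alternative without a rival. Every other alternative dominates $z$ or is dominated by it. For large $R$, we may move $z$ to either $R$ or $-R$, and move every alternative dominated by $z$ outward by $2R$. This preserves the profile and all other sides. So we are free to choose the side of $z$.

We make these choices from the best such $z$ to the worst. Let $t(z)\ge0$ be the maximum length of a left zigzag whose members all dominate $z$. Put $z$ on the left if $t(z)$ is odd, and on the right otherwise.

Consider a left zigzag in the resulting representation. Suppose its last member without a rival is $z$, in position $j$. Then $j\le t(z)+1$ and $j\equiv t(z)\pmod 2$, so $j\le t(z)$. We can therefore replace the first $j$ members by a left zigzag of length $j$ whose members dominate $z$. Every member that still lacks a rival now dominates $z$. Repeating this step gives a left zigzag $z_1,\dots,z_t$ of the original length in which every member has a rival.

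Observation 1 gives $|z_i|>h$ and $|z_{i+1}|>|z_i|+2h$. As consecutive members are on opposite sides, any two members are more than $4h$ apart. A rival $c$ of $z_i$ satisfies $|c+z_i|<2h$, so no two members share a rival. No such rival belongs to the zigzag. Hence $2t\le m$.

Any other zigzag becomes a left zigzag when its first member is deleted. ∎

### 3.2 Correctness of Theorem 1

*Proof of the upper bound.* Start with the representation from Lemma 2, scaled so that $v_1=0$ and $v_2=1$. After a small perturbation, the distances from the alternatives to $2\mathbb Z$ are $m$ distinct numbers in $(0,1)$.

Put $D=m+1$. Choose an increasing bijection $\varphi\colon[0,1]\to[0,D]$ that maps these numbers to $1,\dots,m$. Extend it to $\mathbb R$ by
$$\varphi(-x)=-\varphi(x),\qquad \varphi(x+2)=\varphi(x)+2D .$$
Then $a+b>0$ is equivalent to $\varphi(a)+\varphi(b)>0$, and $a+b>2$ is equivalent to $\varphi(a)+\varphi(b)>2D$. So $\varphi$ gives an integer representation with the same sides and with the voters at distance $D$.

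We next compress this representation by a path argument of the kind used for semiorders [11]. Translate the voters to $\pm h$, where $h=D/2$. Consider all representations with these voter positions, these sides, and all points in $h+\mathbb Z$. Choose one that minimizes $\sum_a|a|$.

Call $z$ *outer* if $|z|>h$. Draw an arc $y\to z$ if $z$ is outer and some voter is exactly one unit farther from $z$ than from $y$.

Every outer alternative is reachable from an alternative in $[-h,h]$. Otherwise, move all unreachable outer alternatives one unit inward. This shortens their distances to both voters by one. A preference $y\succ_v z$ could fail only if $z$ moves, $y$ stays, and $y\to z$ is an arc, which is impossible. The move would thus contradict minimality.

Consider a simple path $z_0\to z_1\to\dots\to z_q$ with $|z_0|\le h$ and $q\ge1$. Then $|z_1|\le h+D+1$. The two voters are at distances $|z|\pm h$ from an outer alternative $z$. So for $j\ge1$, the difference $|z_{j+1}|-|z_j|$ is $1$ if the side stays the same, and $1\pm D$ otherwise. We may therefore write
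$$|z_j|=|z_1|+(j-1)+\ell_jD,$$
where $\ell_1=0$, and $\ell_j$ changes by $\pm1$ at each change of side and is otherwise constant.

Suppose $\ell_q=t\ge1$. For $0\le i\le t$, let $y_i$ be the first $z_j$ with $\ell_j=i$. The $y_i$ alternate sides and satisfy $|y_{i+1}|>|y_i|+D$, so each dominates the next. Thus $y_1,\dots,y_t$ is a zigzag, and $t\le m/2+1$. In all cases,
$$|z_q|\le h+D+1+(m-2)+(m/2+1)D .$$
The width is at most twice this bound, which is $m^2+8m+3$. ∎

*Proof of the lower bound.* Let $k=\lfloor m/2\rfloor-1$. For voters at $0$ and $D$, define
$$\pi_j(f)=\begin{cases} jD+f & \text{if $j$ is even},\\ -(j-1)D-f & \text{if $j$ is odd}.\end{cases}$$
Then
$$\pi_j(f)+\pi_{j+1}(f')=\begin{cases} f-f' & \text{if $j$ is even},\\ 2D-(f-f') & \text{if $j$ is odd}.\end{cases}\tag{1}$$

Take $D=2k+1$ and the alternatives
$$u_j=\pi_j(j),\qquad w_j=\pi_j(2k-j)\qquad(0\le j\le k),\qquad c=D .$$
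Since $u_k=w_k$, there are $2k+2\le m$ of them. Their distances to $2D\mathbb Z$ are distinct, so there are no ties. The alternatives $u_0$ and $c$ are rivals. By (1), so are $w_j$ and $u_{j+1}$ for $0\le j<k$. Hence Lemma 1 applies.

Now take any integer representation of this profile, with $v_1=0<v_2=D'$. By Lemma 1 and Observation 1, each sum of two distinct alternatives compares with $2v_1$ and $2v_2$ as it did before. Define $\pi_j$ using $D'$, and write $u_j=\pi_j(f_j)$ and $w_j=\pi_j(g_j)$ with integers $f_j,g_j$. Then (1) yields
$$f_0<f_1<\dots<f_k=g_k<g_{k-1}<\dots<g_0 .$$

From $u_1<u_0$ we get $-f_1<f_0$, and hence $f_1\ge1$. From $w_0<c$ and $w_0+c<2D'$ we get $g_0<D'$. Thus $g_k\ge k$, $g_{k-1}\ge k+1$ and $D'\ge2k+1$. The width is at least
$$|w_k-w_{k-1}|=(2k-2)D'+g_k+g_{k-1}\ge(2k-1)(2k+1)\ge(m-4)^2. \qquad ∎$$

**Example 1.** Let $m$ be even, and form the pairs $P_j=(2j-1,2j)$. Voter $v_1$ lists the odd-numbered pairs in order and inserts $P_{j+1}$, if it exists, between the two members of each such $P_j$. Voter $v_2$ starts with $2\succ1$ and then does the same with the even-numbered pairs. For $m=8$ this gives
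$$v_1\colon 1\succ3\succ4\succ2\succ5\succ7\succ8\succ6,\qquad v_2\colon 2\succ1\succ3\succ5\succ6\succ4\succ7\succ8 .$$
The profile is single-peaked on the axis $\dots,10,9,6,5,2,1,3,4,7,8,\dots$

Algorithm 1 of [2] first places $v_2,2,1,v_1$ at $0,1,2,3$. Each successive call to its procedure Refine then embeds the next pair by trisecting the gap of the previous one. The members of $P_j$ end up at distance $3^{1-j}$, while the voters are at distance $3$. Scaling the output to integers therefore needs width at least $3^{m/2}$.

## 4 Profiles with a fixed number $n$ of voters need width $\Theta(m^n)$

Our second result shows that each further voter raises the exponent by exactly one.

**Theorem 2.** *For all $n,m\ge2$,*
$$\Bigl(2\Bigl\lfloor \frac m{2n}\Bigr\rfloor\Bigr)^{n}\le G(n,m)\le 9n\Bigl(1+\frac{2m}n\Bigr)^{n}.$$
*In particular, $G(n,m)=\Theta(m^n)$ for every fixed $n\ge2$.*

### 4.1 A spiral of alternatives

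If two voters agree on a sequence of alternatives that alternates sides, then the sequence must spiral outward in steps at least as long as the distance between the voters. We place the next voter at the end of this spiral and repeat.

*Proof of the lower bound.* We may assume $k=\lfloor m/(2n)\rfloor\ge1$. Put $s=2k$. The construction has $n$ stages, each adding $s$ alternatives.

- **Stage 1.** Place $v_1<c_1<\dots<c_s<v_2$.
- **Stage $i$, for $2\le i<n$.** Let $r_0$ be the rightmost existing alternative. Add $l_1,r_1,\dots,l_k,r_k$ in this order. Put each $l_j$ to the left, and each $r_j$ to the right, of all earlier points. Put it so far away that $v_1$ and $v_i$ rank it below all earlier alternatives. Then place $v_{i+1}$ to the right of $r_k$.
- **Stage $n$.** For $j=1,\dots,k$, add a pair $a_j<b_j$ with midpoint $(v_1+v_n)/2$. Put the two outside all earlier points, so far away that $v_1$ and $v_n$ rank both below all earlier alternatives.

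Consider any integer representation of this profile, with $v_1=0<v_2$. We first show that it orders the alternatives as in the construction.

Observation 1(2) gives $c_1<\dots<c_s$ and $c_1+c_2>0$. Each $v_i$ with $i\ge2$ prefers $c_2$ to $c_1$, so $v_i>0$.

In Stage $i$, Observation 1(3) puts each new alternative to the left or to the right of all earlier ones. Voter $v_1$ prefers $r_0$ to $r_j$ and voter $v_{i+1}$ does not, so $r_j$ goes to the right. If $l_j$ also went to the right, we would have $r_{j-1}<l_j<r_j$. This is impossible, because $v_{i+1}$ ranks $l_j$ last among these three.

In Stage $n$, Observation 1(2) gives $a_j<b_j$. Among this pair and all earlier alternatives, $v_n$ ranks $a_j$ last and $v_1$ ranks $b_j$ last. So they are the two extremes, as required.

Next we claim that for $2\le i\le n$, voter $v_i$ and the rightmost alternative of the first $i-1$ stages both have position at least $s^{i-1}-1$.

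For $i=2$, we have $c_2\ge1$ and hence $c_s\ge s-1$. Also
$$2v_2>c_{s-1}+c_s\ge c_1+c_2+2(s-2)\ge2s-3,$$
so $v_2\ge s-1$.

Assume the claim for some $i<n$. In Stage $i$, the preferences of $v_1$ and $v_i$ give
$$l_j+r_{j-1}\le-1,\qquad l_j+r_j\ge2v_i+1 .$$
Subtracting, we obtain $r_j-r_{j-1}\ge2(v_i+1)\ge2s^{i-1}$. Hence $r_j\ge(2j+1)s^{i-1}-1$. In particular $r_k\ge s^i-1$, and $v_{i+1}>(r_{k-1}+r_k)/2\ge s^i-1$. This proves the claim.

Finally, let $a_0$ and $b_0$ be the leftmost and rightmost alternatives before Stage $n$. The preferences of $v_1$ and $v_n$ give
$$a_j+b_{j-1}\le-1,\qquad a_{j-1}+b_j\ge2v_n+1 .$$
So $b_j-a_j\ge b_{j-1}-a_{j-1}+2s^{n-1}$, and the width is at least $2ks^{n-1}=s^n$. ∎

### 4.2 The matching upper bound

We use Cramer's rule, as in [1], but arrange that the variables of the alternatives contribute only minors of absolute value at most one. For this we split each of them in two, a standard device for constraints of the form $\pm x\pm y\le c$ (see [9]).

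*Proof of the upper bound.* Fix a representation, and number the alternatives from left to right. For $a\ne b$, let $\sigma_{iab}\in\{-1,1\}$ be the sign of $E(a)+E(b)-2E(v_i)$. Consider the system
$$\sigma_{iab}(y_a+z_b-t_i)\ge1,\qquad y_{a+1}-y_a\ge1,\qquad z_{a+1}-z_a\ge1.\tag{2}$$
The first constraint ranges over all voters and all ordered pairs $a\ne b$. The others range over $a<m$.

A large multiple of $y_a=z_a=E(a)$, $t_i=2E(v_i)$ solves (2). Conversely, any solution gives a representation with alternative $a$ at $y_a+z_a$ and voter $v_i$ at $t_i$. To see this, add the constraints for $(a,b)$ and $(b,a)$.

The system is invariant under $(y,z,t)\mapsto(y+\alpha,z+\beta,t+\alpha+\beta)$, so we may fix $y_1=t_1=0$. This leaves $p=2m+n-2$ variables. The left-hand sides in (2) now vanish simultaneously only at the origin. Hence the feasible polyhedron has a vertex $x$. It solves $Mx=\mathbf 1$ for a nonsingular $p\times p$ submatrix $M$ of the constraint matrix.

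Since $|\det M|\ge1$, the vector $|\det M|\,x$ also solves (2). Up to sign, each of its entries is the determinant of $M$ with one column replaced by $\mathbf 1$.

After the $z$-columns are negated, each row has at most one $+1$ and at most one $-1$ in the $y$- and $z$-columns. These columns therefore form a totally unimodular matrix. Let $p_i\ge1$ be the number of nonzero entries in the column of $t_i$. Each row involves at most one voter, so $\sum_{i=2}^np_i\le p$.

Expand the column $\mathbf 1$ and the $t$-columns into signed unit vectors. By multilinearity, each of our determinants is a sum of at most $p\prod_ip_i$ terms from $\{-1,0,1\}$. Its absolute value is thus at most
$$H:=p\Bigl(\frac p{n-1}\Bigr)^{n-1}\le \mathrm e\,n\Bigl(\frac pn\Bigr)^n\le3n\Bigl(1+\frac{2m}n\Bigr)^n .$$
As $y_a\ge0$, the resulting integer representation lies in $[-H,2H]$. ∎

## 5 A fixed number of dimensions saves only a constant factor in bits

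The spiral argument relies on distances adding up along a line. Our third result uses different profiles to obtain a lower bound that holds in higher dimensions.

**Theorem 3.** *There is an absolute constant $c$, and for every $d\ge1$ a constant $c_d>0$, such that for all $n,m\ge2$ and $k=\min\{n,m\}$,*
$$c_d\,k\log\frac{2m}k\ \le\ \log\bigl(1+G_d(n,m)\bigr)\ \le\ c\,k\log\frac{2m}k .$$

The proof uses compactness and gives no explicit value of $c_d$.

### 5.1 Costs, blocks, and some technical results

Consider a profile defined by points on the line, and a $d$-dimensional integer representation $E$ of it with width $N$. Positions and intervals refer to the original line, and the endpoints of every interval are alternatives. Put
$$r=d+1,\qquad B=dN^2,\qquad f_v(a)=\|E(v)-E(a)\|^2,\qquad \Delta_v([a,b])=f_v(b)-f_v(a).$$

We use two properties of the *costs* $f_v$.

- **(P1)** The costs are integers in $[0,B]$ that increase strictly along $\succ_v$. In particular, along the line they first decrease and then increase.
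- **(P2)** The vectors $(\Delta_v(I))_v$, over all intervals $I$, span a space of dimension at most $r$. This holds because $\Delta_v(I)$ is an affine function of $E(v)$.

The next lemma adapts the determinant potential used in the analysis of linear bandits [5, 12].

**Lemma 3.** *Let $I_1,\dots,I_q$ be intervals with disjoint interiors, let $u_1,\dots,u_q$ be voters, and let $\lambda,\mu>0$. Suppose that for all $j$,*
$$|\Delta_{u_j}(I_j)|\ge\lambda\Bigl(\mu+\sum_{i<j}|\Delta_{u_j}(I_i)|\Bigr).$$
*Then*
$$(1+\lambda^2)^q\le\Bigl(1+\frac{2qB^2}{r\mu^2}\Bigr)^r .$$

*Proof.* Define $\delta_i\in\mathbb R^q$ by $\delta_i(j)=\Delta_{u_j}(I_i)$, and put $M_j=\mu^2\,\mathrm{Id}+\sum_{i\le j}\delta_i\delta_i^{\mathsf T}$. The hypothesis gives $(M_{j-1})_{jj}\le\delta_j(j)^2/\lambda^2$. By the Cauchy–Schwarz inequality,
$$\frac{\det M_j}{\det M_{j-1}}=1+\delta_j^{\mathsf T}M_{j-1}^{-1}\delta_j\ge1+\frac{\delta_j(j)^2}{(M_{j-1})_{jj}}\ge1+\lambda^2 .$$

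By (P1), we have $|\delta_i(j)|\le B$ and $\sum_i|\delta_i(j)|\le2B$. So $\sum_i\delta_i\delta_i^{\mathsf T}$ has trace at most $2qB^2$. By (P2), it has at most $r$ nonzero eigenvalues. The arithmetic–geometric mean inequality now bounds $\det M_q/\det M_0$ as claimed. ∎

This already handles profiles with about as many voters as alternatives, and it does so in every dimension.

**Proposition 1.** *For every $q\ge1$ there is a one-dimensional Euclidean profile with $q$ voters and $2q$ alternatives such that every integer representation, of any dimension $d$ and width $N$, satisfies $d\log(N+1)\ge q/10$.*

*Proof.* Place alternative $a\in\{1,\dots,2q\}$ at $2^a$, and voter $u_j$ at $2^{q+j-1}$ for $1\le j\le q$. Then $u_j$ has the order
$$q+j-1\succ q+j-2\succ\dots\succ1\succ q+j\succ\dots\succ2q .$$
Let $I_j$ be the interval between alternatives $q+j-1$ and $q+j$.

Along this order, the cost rises by $\sum_{i<j}|\Delta_{u_j}(I_i)|$ up to alternative $q$. It then rises by at least $q$ more up to alternative $q+j$. So Lemma 3 applies with $\lambda=1$ and $\mu=q$.

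If $d\le q$, the lemma gives $2^q\le(1+2N^4)^{d+1}\le(N+1)^{10d}$. If $d>q$, the claim follows from $N\ge1$. ∎

To gain the factor $\log(2m/k)$, we need a bounded number of voters to force a large value of $\lambda$. The main tool is a statement about shifted sequences. For $p\colon\mathbb Z\to\mathbb C$, write $(Sp)(y)=p(y-1)$. Put $T=r^2$.

**Lemma 4.** *For every $r$ there is an integer $C\ge1$ with the following property. Let $\lambda\ge2$, and let $p_t,p_t'$ for $0\le t\le T$ be finitely supported real sequences with $\ell_1$-norm at most $1$. Suppose that each of the families $(p_t)$ and $(p'_t)$ spans a space of dimension at most $r$, and that*
$$\|p_t'-S^tp_t\|_\infty\le\lambda^{-C}\quad\text{for all }t .$$
*Then $\|p_t\|_\infty<1/\lambda$ for some $t$.*

*Proof.* First, every finitely supported $p$ and every $\alpha\in\mathbb C$ satisfy
$$\|p\|_\infty^2\le2\,\|p\|_1\,\|Sp-\alpha p\|_\infty .\tag{3}$$
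Indeed, let $p\ne0$ and $\varepsilon=\|Sp-\alpha p\|_\infty$, which is positive by finite support. Start at a maximum of $|p|$. Walk left if $|\alpha|\ge1$, and right otherwise. Each step lowers $|p|$ by at most $\varepsilon$, so $\|p\|_1\ge\|p\|_\infty^2/(2\varepsilon)$.

Now suppose that for every $C\in\mathbb N$ there is a counterexample, with parameter $\lambda_C\ge2$. We pass to a limit in which the errors vanish, following Robinson's construction of asymptotic numbers [8].

Fix a nonprincipal ultrafilter on $\mathbb N$, and let "almost all" refer to it. Call a family $(\alpha_C)$ of complex numbers

- *moderate* if, for some $b\in\mathbb N$, we have $|\alpha_C|\le\lambda_C^{b}$ for almost all $C$;
- *negligible* if, for every $b\in\mathbb N$, we have $|\alpha_C|\le\lambda_C^{-b}$ for almost all $C$.

The moderate families modulo the negligible ones form a field $K$, since a family that is not negligible has a moderate inverse. This field is algebraically closed, since the roots of a monic polynomial with moderate coefficients are moderate.

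Consider families, indexed by $C$, of finitely supported complex sequences. Let $X$ consist of the families with moderate $\ell_1$-norm, modulo those among them with negligible $\ell_\infty$-norm. Then $X$ is a vector space over $K$ on which $S$ acts linearly. By (3), the map $S-\alpha$ is injective on $X$ for every $\alpha\in K$. Every nonzero polynomial over $K$ splits into linear factors, so $X$ is a torsion-free $K[S]$-module.

The counterexamples define elements $p_t\ne0$ and $p'_t=S^tp_t$ of $X$. Any $r+1$ of the $p_t$ are linearly dependent over $K$. To see this, choose for each $C$ a linear dependence whose largest coefficient has modulus $1$. One fixed coefficient then has modulus $1$ for almost all $C$, so the dependence stays nontrivial over $K$. The same holds for the $p_t'$.

The submodule generated by the $p_t$ is finitely generated and torsion-free over the principal ideal domain $K[S]$, so it is free. Fix a basis, and define the degree of a nonzero element as the largest degree of its coordinates. Elements of distinct degrees are linearly independent over $K$. Hence $\deg p_t$ and $\deg p'_t$ each take at most $r$ values, and their difference takes at most $r^2$ values. But this difference equals $t$, which takes $r^2+1$ values, a contradiction. ∎

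**Definition 4 (block).** For an integer $s\ge T$, an *$s$-block* consists of $7s^2$ alternatives at the integers in $(-s^2,6s^2]$, and $T+1$ voters at
$$u_t=2s^2+\frac{ts}2+\frac14\qquad(0\le t\le T).$$
Its *gap* is the interval $J=[0,1]$. Translated and rescaled copies are also called $s$-blocks.

**Lemma 5.** *There are an integer $s_0\ge T$ and a number $\beta>0$, depending only on $d$, with the following property. If the profile contains an $s$-block with $s\ge s_0$, then there are a voter $u$ of the block and an interval $I$ with endpoints in the block such that $I$ and $J$ have disjoint interiors and*
$$|\Delta_u(I)|\ge s^\beta\,|\Delta_u(J)| .$$

*Proof.* Take $C$ from Lemma 4. Put $s_0=\max\{(T+1)^2,9^{2C}\}$ and $\lambda=s^{1/(2C)}$. Then $\lambda\ge9$ and $(T+1)/s\le\lambda^{-C}$.

Let $\Lambda_t$ be the difference between the largest and the smallest cost of $u_t$ on the block. Let $g_t$ be $f_{u_t}/\Lambda_t$, shifted so that its values on the block lie in $[0,1]$. Define
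$$\ell_t(x)=g_t(-x)\quad(-s^2\le x<s^2),\qquad \rho_t(x)=g_t(4s^2+x)\quad(-s^2\le x\le2s^2).$$
All voters of the block lie between $s^2$ and $3s^2$, so both functions are increasing. The mirror image of $-x$ in $u_t$ is $4s^2+x+ts+\frac12$. Hence
$$\rho_t(x+ts)<\ell_t(x)<\rho_t(x+ts+1)\qquad(-s^2\le x<s^2).\tag{4}$$

Let $L_t(y)$ and $R_t(y)$ be the averages of $\ell_t$ and $\rho_t$ over the integers $x$ with $ys\le x<(y+1)s$. They are defined for $-s\le y<s$ and $-s\le y<2s$, respectively. Averaging (4) and telescoping gives
$$0<L_t(y)-R_t(y+t)\le1/s\qquad(-s\le y<s).\tag{5}$$

Let $w(y)=\max\{0,1-|y|/s\}$. For $|y|<s$ put
$$p_t(y)=w(y)\bigl(L_t(y)-L_t(y-1)\bigr),\qquad p'_t(y)=w(y)\bigl(R_t(y)-R_t(y-1)\bigr),$$
and let both sequences vanish elsewhere.

We check the hypotheses of Lemma 4. By monotonicity, all these sequences have $\ell_1$-norm at most $1$. For each $y$, the vector $(\Lambda_tp_t(y))_t$ is a linear combination of vectors $(\Delta_{u_t}(I))_t$. By (P2), the $p_t$ therefore span a space of dimension at most $r$. The same holds for the $p_t'$.

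It remains to compare $p'_t(y+t)$ with $p_t(y)$. Both vanish unless $-s<y+t<2s$. In that range, let $\eta=R_t(y+t)-R_t(y+t-1)\in[0,1]$. Then $|p_t'(y+t)-w(y)\eta|\le t/s$, and (5) gives $|w(y)\eta-p_t(y)|\le1/s$. Thus
$$\|p'_t-S^tp_t\|_\infty\le(T+1)/s\le\lambda^{-C}.$$

Lemma 4 now yields an index $t$ with
$$\frac1\lambda>p_t(0)=L_t(0)-L_t(-1)\ge\ell_t(0)-\ell_t(-1)=\frac{|\Delta_{u_t}(J)|}{\Lambda_t}.$$
The interval between the best and the worst alternative of $u_t$ in the block has cost difference $\Lambda_t$. Removing the interior of $J$ from it leaves at most two intervals. One of them, $I$, satisfies
$$|\Delta_{u_t}(I)|\ge\tfrac{\lambda-1}2\,|\Delta_{u_t}(J)|\ge\sqrt\lambda\,|\Delta_{u_t}(J)| .$$
So we may take $\beta=1/(4C)$. ∎

### 5.2 Correctness of Theorem 3

*Proof.* For $n\le m$, the upper bound follows from Theorem 2. For $n>m$, note that the midpoints of pairs of alternatives cut the line into at most $m^2$ pieces. So there are at most $m^2$ distinct preference orders, and voters with equal orders can share a position. Theorem 2 then gives $G(n,m)\le G(m^2,m)\le9m^2\mathrm e^{2m}$.

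For the lower bound, let $N=G_d(n,m)\ge1$ and $B=dN^2$. All implied constants below depend only on $d$. There are three cases.

**Case 1: $k\le T$.** A voter has distinct costs for $m$ alternatives, so $B\ge m-1$. Hence $\log(N+1)=\Omega(\log m)$, which suffices.

**Case 2: $m/k<7s_0^2$.** Proposition 1 with $q=\lfloor k/2\rfloor$ gives $\log(N+1)=\Omega(k)$, which suffices.

**Case 3: $k>T$ and $m/k\ge7s_0^2$.** Put
$$q=\Bigl\lfloor\frac k{T+1}\Bigr\rfloor,\qquad s=\Bigl\lfloor\sqrt{\frac m{7k}}\Bigr\rfloor\ge s_0 .$$
Take $q$ nested $s$-blocks, with block $j$ lying entirely in the interior of the gap of block $j+1$. The resulting profile has at most $n$ voters and at most $m$ alternatives. Fix a $d$-dimensional integer representation of it with width at most $N$.

Let $J_j$ be the gap of block $j$. Let $u_j$ and $I_j$ be the voter and the interval that Lemma 5 provides for this block. The intervals $I_1,\dots,I_q$ have disjoint interiors, and $I_1,\dots,I_{j-1}$ lie in the interior of $J_j$.

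Voter $u_j$ is to the right of $J_j$, so its costs are strictly decreasing integers along $J_j$. Therefore
$$|\Delta_{u_j}(I_j)|\ge s^\beta\,|\Delta_{u_j}(J_j)|\ge s^\beta\Bigl(1+\sum_{i<j}|\Delta_{u_j}(I_i)|\Bigr).$$
The profile has more than $q$ alternatives, so $q\le B$. Lemma 3 with $\lambda=s^\beta$ and $\mu=1$ gives $s^{2\beta q}\le(1+2B^3)^r$. We conclude that
$$\log(N+1)=\Omega(q\log s)=\Omega\Bigl(k\log\frac{2m}k\Bigr).\qquad ∎$$

## 6 Conclusion and outlook

The two-voter profiles of Chen and Grottke fit on a grid of width $(1+o(1))m^2$, and in the worst case no asymptotically smaller grid on the line suffices. Each further voter raises the exponent by one. Passing to a fixed higher dimension changes the worst-case number of bits by at most a constant factor.

Two questions remain open. First, for fixed $n\ge3$, Theorem 2 determines $G(n,m)/m^n$ only up to a factor of about $9n2^n$. Does this ratio converge as $m$ grows, and what is its limit for three voters?

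Second, can $c_d$ in Theorem 3 be taken proportional to $1/d$? The number of bits per point would then be $\Omega(k\log(2m/k))$ even in unbounded dimension. Proposition 1 shows this when $m=O(n)$.
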